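# Sample Complexity of Tail-Constrained Reinforcement Learning under Partial Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning in partially observable Markov decision processes where the total cost is hidden from the policy and may exceed a budget only with small probability. Existing finite-window guarantees control only the expected cost. Suppose that the filter forgets its prior within $l$ steps. We show that a window of length $4l$ and two scalar counters suffice for any list of tail constraints, up to an error of $\varepsilon$ in probability and $O(l\log(1/\varepsilon))$ in the budget. With $S$ states, $A$ actions, $O$ observations and horizon $H$, such a policy can be learned with $\mathrm{poly}(S,H,1/\varepsilon)(OA)^{O(l)}$ episodes and time. No oracle, simulator or coverage condition is needed. The budget slack is optimal up to its logarithmic factor: below $l/2$, every learner needs $2^{\Omega(H/l)}$ episodes in the worst case, even with four states and exact forgetting. We also show how to obtain finer slack for small budgets.

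## 1 Introduction

A constrained partially observable Markov decision process (CPOMDP) asks for high reward subject to a bound on expected cost. Many safety requirements concern the tail of the cost instead. A robot should finish without a collision with probability 99%, and a patient's accumulated toxicity should rarely pass a limit. Under partial observability, the agent must meet such a requirement without knowing how much of its budget it has spent.

Finite-window methods give guarantees for expectations. Under filter stability, a short suffix of the history supports near-optimal planning and learning (Kara and Yüksel, 2022; Golowich et al., 2022a,b; Anjarlekar et al., 2025; Jordan and Kamgarpour, 2026). Zaccaria et al. (2026), whose paper is our starting point, extend this approach to an expected-cost constraint. Their bounds hold on average over the iterates, and their sample complexity is conditional on uniform coverage.

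Much less is known about tails. Exact dynamic programming tracks the joint posterior of the state and the accumulated cost (Bäuerle and Rieder, 2017), and the associated threshold problems are PSPACE-hard in general (Latha et al., 2026). For known models, there are approximation schemes at constant horizon (Khonji et al., 2019) and bounds for evaluating the conditional value at risk (CVaR) of a policy (Pariente and Indelman, 2026). The closest learning result is that of Zhang et al. (2024). It treats entropic risk, requires the latent states to be revealed after each episode, and plans over all histories.

There are two obstacles. First, a stable filter forgets the past, but the budget does not, so a window alone is insufficient. Second, a learner can collect reliable statistics only about short stretches of a trajectory, and these do not determine the law of the total cost. We determine, up to a logarithmic factor, the resolution at which that law can be learned.

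**Contributions.**

1. We show that two additive counters determine every posterior tail probability up to a shift of $O(l\log(1/\varepsilon))$, although the cost can fluctuate on the scale $\sqrt{lH}$ (Proposition 2).
2. We give an algorithm that learns a single near-optimal policy under tail, CVaR and expected-cost constraints. Its complexity is polynomial in $S$, $H$, $1/\varepsilon$ and the number of length-$l$ windows (Theorem 1 and Corollary 1).
3. We show that any slack $\Delta$ is attainable for a budget $B$, at a price exponential in a power of $B/\Delta$ (Theorem 2). For slack below $l/2$, an exponential price is unavoidable (Theorem 3).

**Notation.** We write $\|\cdot\|_{\mathrm{TV}}$ for total variation distance and $[x]_+=\max(x,0)$. The uniform distribution on states is $\mathsf u$, and a state also denotes its point mass. The symbols $c,c_0,c_1$ and those hidden in $O(\cdot)$ are absolute constants.

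## 2 Tail-Constrained CPOMDP

The model $\mathcal P$ has $S\ge2$ states, $A\ge2$ actions, $O$ observations and horizon $H$. It starts from $s_0\sim\rho$. At time $t<H$ the agent chooses $a_t$, the state moves to $s_{t+1}\sim\mathbb P_t(\cdot\mid s_t,a_t)$, and the agent sees $o_{t+1}\sim\mathbb O_{t+1}(\cdot\mid s_{t+1})$. The functions $r_t,c_t$ take values in $[0,1]$, and
$$R=\sum_{t<H}r_t(s_t,a_t),\qquad C=\sum_{t<H}c_t(s_t,a_t).$$
The model is unknown. As in Zaccaria et al. (2026), rewards and costs are reported during training, but policies use only actions and observations.

Discounting is covered by taking $r_t=\gamma^tr$, $c_t=\gamma^tc$ and $H=\lceil(1-\gamma)^{-1}\log(1/(\varepsilon(1-\gamma)))\rceil$. The truncation changes $R$ and $C$ by at most $\varepsilon$. An initial observation is obtained by prepending a step that draws the state from $\rho$.

**Histories and policies.** A *word* is a sequence $w=(a_t,o_{t+1},\dots,a_{t'-1},o_{t'})$ attached to a time interval. Given $s_t\sim\nu$, let $p(w\mid\nu)$ be the probability of its observations when its actions are played. Let $\Psi(\nu,w)$ be the resulting posterior of $s_{t'}$, set to $\mathsf u$ if $p(w\mid\nu)=0$.

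Policies are randomized and history-dependent. We write $\pi(w)$ for the product of the action probabilities along $w$, so that $w$ has probability $\pi(w)p(w\mid\nu)$. Conditional laws given $w$ do not depend on $\pi$.

**Objective.** Given a threshold $d$ and a finite list $\mathcal T$ of pairs $(B,\delta)$ with $B\ge0$, we consider
$$\max_\pi\ \mathbb E^\pi R\quad\text{s.t.}\quad \mathbb E^\pi C\le d,\qquad \Pr{}^\pi(C>B)\le\delta\ \text{ for all }(B,\delta)\in\mathcal T.\tag{1}$$
We assume that (1) is feasible and call its value $V^\star$. A policy is an **$(\varepsilon,\Delta)$-solution** if
$$\mathbb E^\pi R\ge V^\star-\varepsilon,\qquad \mathbb E^\pi C\le d+\varepsilon,\qquad \Pr{}^\pi(C>B+\Delta)\le\delta+\varepsilon\ \text{ for all }(B,\delta)\in\mathcal T.$$
Throughout, $\varepsilon$ and the failure probability $\eta$ lie in $(0,1/2)$.

## 3 Finite-window Approximation

For $l\in\{1,\dots,H\}$, define
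$$\beta(l)=\max_{t+l<H}\ \max_{s,\pi}\ \sum_w\pi(w)\,p(w\mid s)\,\|\Psi(s,w)-\Psi(\mathsf u,w)\|_{\mathrm{TV}},$$
where $w$ ranges over the words of $l$ steps starting at time $t$, and $\beta(H)=0$.

**Assumption 1 (Filter Stability at Level $b$).** The learner knows an $l$ with $\beta(l)\le b$.

We call the stability *geometric* if $\beta(l)\le S(1-\kappa)^l$ for all $l$. This holds when the Bayes update contracts all pairs of priors by $1-\kappa$. It also holds, for arbitrary transitions, when the observation kernels are observable in the sense of Golowich et al. (2022a, Theorem 1.3).

Assumption 1 is weaker than the condition of Zaccaria et al. (2026) in being multi-step and averaged. It is stronger in covering all starting states, and a condition on reachable posteriors alone would not suffice here. To see this, let the state be a uniformly random conjunction of a MAX-3AND instance, constant and unobserved. Let the actions assign the variables in turn, at unit cost for contradicting the conjunction. All posteriors coincide, but minimizing $\Pr(C>0)$ within a small constant is NP-hard (Håstad, 2001).

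### 3.1 Block Model

Split the episode into $n=\lceil H/l\rceil$ blocks of length $l$, the last possibly shorter. Block $j$ has word $w_j$, reward $R_j$, cost $C_j$ and starting state $x_{j-1}$. We let $x_n$ be a constant.

The *block model* $\widetilde{\mathcal P}$ draws $x_0\sim\rho$ and generates block $j$ as follows.

1. Generate $w_j$ from $x_{j-1}$ by interacting with the policy, as in $\mathcal P$.
2. If $j<n$, draw $x_j\sim\Psi(\mathsf u,w_j)$ afresh.
3. Draw $(R_j,C_j)$ from its conditional law in $\mathcal P$ given $(x_{j-1},w_j,x_j)$. Use $(0,0)$ if this law is undefined.

Tildes denote probabilities in this model. Put
$$q_1(w_1)=p(w_1\mid\rho),\qquad q_j(w_j\mid w_{j-1})=p\big(w_j\mid\Psi(\mathsf u,w_{j-1})\big).$$

**Proposition 1 (Policy Transfer).** For every policy, the following hold.

(a) The laws of $(w_j,x_j,R_j,C_j)_j$ in $\mathcal P$ and $\widetilde{\mathcal P}$ are within total variation $n\beta(l)$. This remains true if both models start at any block from any common prior.

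(b) In $\widetilde{\mathcal P}$, the history $w=(w_1,\dots,w_n)$ has law $Q^\pi=\pi\,q_1\cdots q_n$. Given $w$, the states $x_0,\dots,x_n$ are independent, and the law of $x_j$ depends only on $(w_j,w_{j+1})$.

The proof is in Appendix A.1. Fix $K\ge1$ and define the *window* $v_j=(w_{j-K-1},\dots,w_{j+1})$. Indices outside $1,\dots,n$ are dropped, and $C_i=0$ for $i\le0$. A *feature* of block $j$ is a $[0,1]$-valued function $f$ of $(R_j,C_{j-K},\dots,C_j)$. By (b), its posterior mean depends only on the window:
$$\widetilde{\mathbb E}[f\mid w]=\tilde f(v_j).$$

### 3.2 Approximating Tail Probabilities with Counters

We give two *counter schemes*. Each specifies $K$, feature sets $\mathcal F_j$ containing $R_j/l$ and $C_j/l$, and a precision $\alpha\le\varepsilon/(40H)$. It updates its counters from estimates $\hat f(v_j)\in[0,1]$ and decodes their final values into numbers $F_B(w)\in[0,1]$.

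Call a history of $\widetilde{\mathcal P}$ *accurate* if $|\hat f(v_j)-\tilde f(v_j)|\le\alpha$ for all $j$ and $f\in\mathcal F_j$. On accurate histories we want
$$\widetilde{\Pr}(C>B+\Delta\mid w)-\varepsilon/4\ \le\ F_B(w)\ \le\ \widetilde{\Pr}(C>B\mid w)+\varepsilon/4.\tag{2}$$

**Moment counters.** Given $w$, the costs of non-adjacent blocks are independent. The posterior mean and variance of $C$ are therefore
$$\mu=\sum_j\widetilde{\mathbb E}[C_j\mid w],\qquad \sigma^2=\sum_j\Big(\widetilde{\mathrm{Var}}(C_j\mid w)+2\,\widetilde{\mathrm{Cov}}(C_{j-1},C_j\mid w)\Big).\tag{3}$$
Take $K=1$, $\alpha=\varepsilon/(40H^2)$ and
$$\mathcal F_j=\{R_j/l,\ C_j/l,\ C_{j-1}/l,\ C_j^2/l^2,\ C_{j-1}C_j/l^2\}.$$
The counters $\hat\mu$ and $\hat v$ add up the plug-in estimates of the terms in (3), each rounded to the nearest multiple of $1/(2n)$. With $G$ standard normal, set
$$F_B=\Pr\big(\hat\mu+\sqrt{[\hat v]_+}\,G>B+\Delta/2\big).$$

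**Proposition 2 (Two Counters).** If $\Delta\ge c_1l\log(1/\varepsilon)$, the moment counters satisfy (2) for every accurate history and every $B$.

A concentration bound around $\mu$ would lose $\sqrt{lH\log(1/\varepsilon)}$ in the budget. We avoid this loss with a Gaussian approximation that needs no lower bound on $\sigma$ (Appendix A.2). Tracking a mean and a variance is familiar from stochastic knapsack problems with independent items (see De, 2018). Here the summands are hidden and dependent.

**Laplace counters.** For an arbitrary $\Delta>0$, let $\bar B$ be the largest budget in $\mathcal T$ and put
$$\Lambda=(1+\bar B/\Delta)\log(SH/\varepsilon).$$

**Proposition 3 (Arbitrary Slack).** There is a counter scheme with $K=O(\Lambda)$, $|\mathcal F_j|=O(\Lambda)$ and $\alpha=e^{-O(\Lambda)}$ that satisfies (2) for every accurate history and every $B\in[0,\bar B]$. It uses $O(\Lambda)$ counters with $e^{O(\Lambda)}$ values each.

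These counters track $\widetilde{\mathbb E}[e^{-zC}\mid w]$ at several values of $z$. Approximating a utility by exponentials is an idea of Li and Deshpande (2011). The main step, proved in Appendix A.3, is that this transform is nearly a product of factors that each depend on one window, for every $z>0$.

## 4 Algorithm

### 4.1 Exploration and Estimation

We need estimates of $q_j$ and $\tilde f$ that are accurate under every policy. We build exploration policies block by block, as in policy-cover methods (Misra et al., 2020; Golowich et al., 2022b).

Consider episodes that act uniformly from the start of block $i$. Estimate each next-observation distribution in blocks $i$ and $i+1$ by its empirical frequency, given the word and action since the start of block $i$. The products of these estimates over the two blocks define $\hat p_i(w_i)$ and $\hat q_{i+1}(w_{i+1}\mid w_i)$. We set $\hat q_1=\hat p_1$.

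If $v_j$ begins with block $i$, let $\hat f(v_j)$ be the average of $f$ over the episodes with that window. Without data, use the uniform distribution and the value zero, respectively.

Put $\zeta=\alpha/(2n)$ and $M=32S^2/\zeta^2$. Block $i$ is *covered* on the event
$$G_i=\{\hat q_i(w_i\mid w_{i-1})\le M\,\hat p_i(w_i)\}.$$

> **Algorithm 1 (Exploration).** For $i=1,\dots,n$:
>
> 1. Fill $S$ slots with the uniform policy.
> 2. Collect $N$ fresh episodes. Each follows a uniformly chosen slot before block $i$ and acts uniformly afterwards. Compute the estimates above.
> 3. Under $\hat q_1,\dots,\hat q_i$, find by dynamic programming a policy that maximizes the probability that block $i$ is the first uncovered block.
> 4. If this probability is at most $\zeta$, freeze the estimates. Otherwise write the policy into a slot not yet overwritten and return to step 2. Abort if no such slot remains.

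The dynamic program stores the time, the previous block, the current partial block and one flag. Let $\widehat Q^\pi=\pi\,\hat q_1\cdots\hat q_n$, and set
$$D=\max_j|\mathcal F_j|,\qquad W=(OA)^{(K+3)l},\qquad b=\frac{\alpha^4}{5000\,S^2n^5D}.$$

**Proposition 4 (Estimation Guarantee).** Suppose $\beta(l)\le b$ and $N\ge c\,l^2W^4b^{-2}\log(WSnD/\eta)$. With probability at least $1-\eta$, Algorithm 1 does not abort, and every policy $\pi$ satisfies
$$\|\widehat Q^\pi-Q^\pi\|_{\mathrm{TV}}\le\alpha,\qquad Q^\pi(w\text{ is not accurate})\le\alpha.$$

The proof is in Appendix A.4. Each policy added in step 4 must reach a latent state that the earlier ones rarely reached. This bounds the number of repetitions, although the learner never identifies that state.

### 4.2 Augmented Superstate CMDP

We plan in a finite constrained MDP (CMDP). Its state consists of the time, the current partial block, the preceding $K+2$ blocks and the counters. Observations follow the estimated kernels.

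When the window $v_j$ is completed, the counters are updated. The agent then receives the reward $l\hat f(v_j)$ for $f=R_j/l$, and the analogous cost. At the end it incurs one terminal cost $F_B$ for each tail constraint.

We maximize the expected reward with the thresholds $d+\varepsilon/2$ and $\delta+\varepsilon/2$. This is a linear program over occupancy measures, and its solution is optimal among all history-dependent policies (Altman, 1999). The augmented state is a function of the history, so the resulting policy can be run in $\mathcal P$.

## 5 Theoretical Guarantees

Running times count arithmetic operations.

**Theorem 1 (Learning with Two Counters).** Suppose $\beta(l)\le(\varepsilon/(SH))^{c_0}$, and let
$$\Delta=c_1\,l\log(1/\varepsilon).$$
With the moment counters, the algorithm returns an $(\varepsilon,\Delta)$-solution of (1) with probability at least $1-\eta$. It uses
$$\mathrm{poly}(S,H,1/\varepsilon)\,(OA)^{O(l)}\log(1/\eta)$$
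episodes, and time polynomial in this number and $|\mathcal T|$. The policy stores the time, at most $4l$ action–observation pairs, and two counters with $O(H^2)$ values each. The same episodes serve all feasible $(d,\mathcal T)$ simultaneously.

Under geometric stability, $l=O(\kappa^{-1}\log(SH/\varepsilon))$. The slack is then logarithmic in the horizon. For fixed $O$, $A$ and $\kappa$, the complexity is polynomial in $S$, $H$ and $1/\varepsilon$. For growing alphabets it is quasi-polynomial. Under the Exponential Time Hypothesis, quasi-polynomial time is already necessary for unconstrained planning (Golowich et al., 2022a).

Recall that $\mathrm{CVaR}_\delta(C)=\min_\tau\{\tau+\delta^{-1}\mathbb E[C-\tau]_+\}$ (Rockafellar and Uryasev, 2002).

**Corollary 1.**

(a) Suppose some policy satisfies all constraints with margin $\xi\in(0,1]$. Theorem 1, applied at accuracy $\varepsilon\xi/(2H)$ to tightened constraints, gives reward at least $V^\star-\varepsilon$ with $\mathbb EC\le d$ and $\Pr(C>B+\Delta)\le\delta$ exactly.

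(b) If $\varepsilon\le\delta/H$, a constraint $\mathrm{CVaR}_\delta(C)\le B$ can be added to (1) with the same complexity bounds. The output satisfies $\mathrm{CVaR}_\delta(C)\le B+\Delta+3$.

The slack in Theorem 1 is too coarse for very small budgets. The next result covers them.

**Theorem 2 (Learning with Arbitrary Slack).** Let $\Delta>0$ and suppose $\beta(l)\le e^{-c_0\Lambda}$. With the Laplace counters, the algorithm returns an $(\varepsilon,\Delta)$-solution with probability at least $1-\eta$. It uses $(OA)^{O(\Lambda l)}\log(1/\eta)$ episodes, and time polynomial in this number, $e^{\Lambda^2}$ and $|\mathcal T|$.

Under geometric stability the complexity is $(OA)^{O(\Lambda^2/\kappa)}$. For fixed $\kappa$, this is quasi-polynomial whenever $\Delta$ is a fixed fraction of $\bar B$. With costs in $\{0,1\}$, the choice $B=0$, $\Delta=1/2$ constrains the probability of ever being unsafe, with no slack in the budget.

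Neither result can be extended to fine slack and large budgets.

**Theorem 3 (Resolution Limit).** Let $l$ be even, let $T\ge5$ with $T\equiv1\pmod 4$, and put
$$H=Tl/2+1,\qquad \varepsilon=\frac1{12\sqrt T},\qquad B=(T-1)l/4.$$
There is a family of models with $S=4$, $A=2$, $O=1$, costs in $\{0,1\}$ and $\beta(l)=0$, together with one strictly feasible constraint $(B,\delta)$, with the following property. For any $\Delta\in[0,l/2)$, a learner that returns an $(\varepsilon,\Delta)$-solution with probability at least $1/2$ on every member needs at least $2^{T-1}-2$ episodes.

This bound is $2^{\Omega(H/l)}$ and also $2^{\Omega(1/\varepsilon^2)}$. At $\Delta=l/4$ it equals $2^{B/\Delta}-2$, so Theorem 2 must be exponential in $\bar B/\Delta$.

For fixed alphabets and fixed $l$, the sample complexity therefore drops from exponential to polynomial as the slack rises from below $l/2$ to $c_1l\log(1/\varepsilon)$. Expected-cost constraints have no such threshold, as Theorem 1 with $\mathcal T=\emptyset$ shows. To our knowledge, these are the first end-to-end learning guarantees for tail constraints on hidden cumulative costs at long horizons.

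### 5.1 Proof Sketch

Propositions 1–4 give, simultaneously for all policies,
$$\Pr{}^\pi(C>B+\Delta)-\varepsilon/2\ \le\ \widehat{\mathbb E}^\pi F_B\ \le\ \Pr{}^\pi(C>B)+\varepsilon/2.\tag{4}$$
The right inequality makes every policy feasible for (1) feasible for the linear program. The left inequality transfers the solution back to $\mathcal P$ (Appendix A.5).

For Theorem 3, costs arrive in $T$ batches, each of size $0$ or $l/2$. One secret action sequence makes the number of nonzero batches even. Under every other sequence the batches are independent fair coins. The parity changes the tail probability by order $T^{-1/2}$, but nothing reveals it until the entire secret is played (Appendix A.7).

## 6 Conclusion & Future Work

Under filter stability, adding two counters to a finite window turns guarantees on expected cost into guarantees on all tails of the hidden total cost. The window length also sets the resolution at which those tails can be learned efficiently.

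A factor $\log(1/\varepsilon)$ remains between the slacks in Theorems 1 and 3. Our guarantees concern the returned policy, and the training episodes are not constrained. We have not optimized the constants or the polynomial exponents.

# Supplementary Material

## A Omitted Proofs

We use $nl\le2H$ throughout.

### A.1 Proof of Proposition 1

**(a)** The model $\mathcal P$ can be generated by the same three steps as $\widetilde{\mathcal P}$, with $\Psi(x_{j-1},w_j)$ in step 2. Couple the two versions of that step maximally. Given the earlier blocks, the policy acts in block $j$ as some policy on that interval. Hence the first disagreement occurs in block $j$ with probability at most $\beta(l)$. Sum over the blocks. The argument does not depend on the starting block or prior.

**(b)** Put $\psi_0=\rho$ and $\psi_j=\Psi(\mathsf u,w_j)$. The joint probability of $w$ and $x_0,\dots,x_{n-1}$ is
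$$\pi(w)\prod_{j=0}^{n-1}\psi_j(x_j)\,p(w_{j+1}\mid x_j).$$
Summing over the states gives $Q^\pi$. For fixed $w$, the expression is a product of one factor for each $x_j$. ∎

The same formula shows that $\tilde f(v_j)$ is unchanged if $\widetilde{\mathcal P}$ starts at block $j-K-1\ge1$ from any prior. Where $\tilde f$ is undefined, we set it to zero.

### A.2 Proof of Proposition 2

We use the one-dimensional case of a theorem of Zaitsev, restricted to half-lines.

**Lemma 1 (Zaitsev, 1986).** Let $X$ have variance $\sigma^2$. Suppose $\varphi(z)=\log\mathbb Ee^{zX}$ is analytic in the complex disc $|z|<1/\tau$ and satisfies $|\varphi'''(z)|\le\tau\sigma^2$ there. Let $Y$ be Gaussian with the same mean and variance. Then, for all real $x$ and all $\lambda>0$,
$$\Pr(X>x+\lambda)\le\Pr(Y>x)+c\,e^{-\lambda/(c\tau)},$$
and the same holds with $X$ and $Y$ exchanged.

The next lemma verifies the hypothesis. Its product expansion follows Heinrich (1982). We apply the expansion to martingale differences, because $\sum_j\mathrm{Var}\,C_j$ can be far larger than $\mathrm{Var}\,C$.

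**Lemma 2.** Let $U_0,\dots,U_n$ be independent, and let $C_j\in[0,l]$ be a function of $(U_{j-1},U_j)$. Then $C=\sum_jC_j$ satisfies the hypothesis of Lemma 1 with $\tau=2\cdot10^5\,l$.

*Proof.* With $C_0=C_{n+1}=0$, the Doob differences of $C$ are
$$X_j=C_j-\mathbb E[C_j\mid U_{j-1}]+\mathbb E[C_{j+1}\mid U_j]-\mathbb EC_{j+1},\qquad j=0,\dots,n.$$
Each is a centered function of $(U_{j-1},U_j)$ with $|X_j|\le2l$. Their sum is $C-\mathbb EC$. By orthogonality, their variances $\sigma_j^2$ sum to $\sigma^2$. Put $\sigma_{-1}=0$.

Let $|z|\le r:=1/(100l)$ and $y_j=e^{zX_j}-1$. Then
$$|y_j|\le2|z||X_j|\le1/25,\qquad |\mathbb Ey_j|\le|z|^2\sigma_j^2.$$
By Cauchy–Schwarz, for $k\ge2$,
$$|\mathbb E[y_{j-k+1}\cdots y_j]|\le4|z|^2\sigma_{j-1}\sigma_j\,25^{-(k-2)}.$$

Put $Z_j=\mathbb E\prod_{i=0}^j(1+y_i)$ and $Z_{-1}=Z_{-2}=1$. Expand the product over subsets of indices. Group the subsets containing $j$ by their maximal run $\{j-k+1,\dots,j\}$. This run is independent of $y_0,\dots,y_{j-k-1}$, so
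$$Z_j=Z_{j-1}+\sum_{k=1}^{j+1}\mathbb E[y_{j-k+1}\cdots y_j]\,Z_{j-k-1}.$$

Suppose inductively that $|Z_i/Z_{i-1}-1|\le1/2$ for $i<j$. Then $|Z_{j-k-1}/Z_{j-1}|\le2^k$, and
$$\Big|\frac{Z_j}{Z_{j-1}}-1\Big|\le|z|^2\big(2\sigma_j^2+18\sigma_{j-1}\sigma_j\big)\le|z|^2\big(11\sigma_j^2+9\sigma_{j-1}^2\big)\le80\,l^2r^2<\tfrac12.$$
This closes the induction.

Hence $\varphi(z)-z\,\mathbb EC=\sum_j\log(Z_j/Z_{j-1})$ is analytic for $|z|\le r$, with modulus at most $40r^2\sigma^2$. Cauchy's estimate gives $|\varphi'''(z)|\le1920\,\sigma^2/r\le\tau\sigma^2$ for $|z|\le r/2$. Finally, $1/\tau\le r/2$. ∎

Now fix an accurate history. By Proposition 1(b), Lemma 2 applies to the posterior law of $C$. Here $U_j$ consists of $x_j$ and the independent randomness used in step 3 of block $j$.

Each plug-in term of (3) has error at most $9l^2\alpha$, and $9nl^2\alpha\le1/2$. Rounding adds at most $1/4$ in total. So $|\hat\mu-\mu|\le1$ and $|\hat v-\sigma^2|\le1$, and the latter implies $|\sqrt{[\hat v]_+}-\sigma|\le1$.

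The variables $Y=\mu+\sigma G$ and $\widehat Y=\hat\mu+\sqrt{[\hat v]_+}\,G$ therefore differ by at most $\lambda':=1+\sqrt{2\log(16/\varepsilon)}$, except with probability $\varepsilon/8$. Choose $\lambda=O(l\log(1/\varepsilon))$ so that the error in Lemma 1 is at most $\varepsilon/8$. For large enough $c_1$ we have $\lambda+\lambda'\le\Delta/2$. Then
$$\widetilde{\Pr}(C>B+\Delta\mid w)\le\Pr(Y>B+\Delta-\lambda)+\varepsilon/8\le F_B+\varepsilon/4,$$
$$F_B\le\Pr(Y>B+\lambda)+\varepsilon/8\le\widetilde{\Pr}(C>B\mid w)+\varepsilon/4.\qquad∎$$

### A.3 Proof of Proposition 3

Fix a history $w$ and $z>0$. Write $Z_{i,j}=\widetilde{\mathbb E}[e^{-z(C_i+\dots+C_j)}\mid w]$, with empty sums equal to zero.

**Lemma 3.** $\ |Z_{1,j}\,Z_{j-K,j-1}-Z_{1,j-1}\,Z_{j-K,j}|\le2^{-K}$.

*Proof.* The left side vanishes if $j\le K+1$, so assume $j>K+1$. Let $L_i$ be the $L^2$ space of the posterior law of $x_i$. Define $T_i:L_{i-1}\to L_i$ by
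$$(T_ig)(x)=\widetilde{\mathbb E}[e^{-zC_i}g(x_{i-1})\mid x_i=x,\,w].$$
Since $x_{i-1}$ and $x_i$ are independent, $T_i$ has kernel $\widetilde{\mathbb E}[e^{-zC_i}\mid x_{i-1},x_i,w]\in[0,1]$ with respect to probability measures. Its Hilbert–Schmidt norm is thus at most one. So the product of its two largest singular values is at most $1/2$, that is, $\|\wedge^2T_i\|\le1/2$.

Put $\mathsf T=T_{j-1}\cdots T_{j-K}$, $g=T_{j-K-1}\cdots T_1\mathbf 1$ and $h=\widetilde{\mathbb E}[e^{-zC_j}\mid x_{j-1},w]$. Both $g$ and $h$ have norm at most one. The expression to be bounded is
$$\langle h,\mathsf Tg\rangle\langle\mathbf 1,\mathsf T\mathbf 1\rangle-\langle\mathbf 1,\mathsf Tg\rangle\langle h,\mathsf T\mathbf 1\rangle=\big\langle h\wedge\mathbf 1,\ (\wedge^2\mathsf T)(g\wedge\mathbf 1)\big\rangle.$$
Its modulus is at most $\prod_{i=j-K}^{j-1}\|\wedge^2T_i\|\le2^{-K}$. ∎

**The counter for $z$.** Take $K=2\lceil\log_2(1/\alpha)\rceil$ and the features
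$$f_0=e^{-z(C_{j-K}+\dots+C_{j-1})},\qquad f_1=f_0\,e^{-zC_j}.$$
Let $\hat\varrho_j=\hat f_1/\hat f_0$ if $\hat f_1<\hat f_0$, and $\hat\varrho_j=1$ otherwise. Start from $\widehat Z_0=1$. Obtain $\widehat Z_j$ by rounding $\hat\varrho_j\widehat Z_{j-1}$ down to a multiple of $\alpha$.

Let $\varrho_j=\tilde f_1/\tilde f_0\in[0,1]$. On an accurate history, both cases of the definition give $\tilde f_0|\hat\varrho_j-\varrho_j|\le2\alpha$. Since $Z_{1,j-1}\le\tilde f_0$, we get
$$Z_{1,j-1}|\hat\varrho_j-\varrho_j|\le2\alpha.$$
Both $\varrho_jZ_{1,j-1}$ and $Z_{1,j}$ lie in $[0,Z_{1,j-1}]$. Together with Lemma 3, this gives
$$|\varrho_jZ_{1,j-1}-Z_{1,j}|\le\min\{Z_{1,j-1},\ 2^{-K}/Z_{1,j-1}\}\le2^{-K/2}\le\alpha.$$
As $\hat\varrho_j\le1$, each block increases the error by at most $4\alpha$. Hence
$$|\widehat Z_n-Z_{1,n}|\le4n\alpha.\tag{5}$$

**The decoder.** Put $z_1=1/(\bar B+\Delta)$. For $B\le\bar B$, the points $y_-=e^{-z_1(B+\Delta)}$ and $y_+=e^{-z_1B}$ are at least $z_1\Delta/e$ apart. There is a polynomial $P:[-1,1]\to[0,1]$ of degree
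$$J=O\big((1+\bar B/\Delta)\log(1/\varepsilon)\big)$$
with $P\ge1-\varepsilon/8$ on $[-1,y_-]$ and $P\le\varepsilon/8$ on $[y_+,1]$.

We recall the construction (Diakonikolas et al., 2010). By Jackson's theorem, the ramp falling from $3/4$ at $y_-$ to $1/4$ at $y_+$ is within $1/8$ of a polynomial of degree $O(1/(y_+-y_-))$. Compose that polynomial with $y\mapsto\Pr(\mathrm{Bin}(k,y)>k/2)$ for $k=O(\log(1/\varepsilon))$, and apply Hoeffding's inequality.

It follows that
$$\mathbf 1\{C>B+\Delta\}-\varepsilon/8\le P(e^{-z_1C})\le\mathbf 1\{C>B\}+\varepsilon/8.$$
Write $P(y)=\sum_kP_ky^k$. The Chebyshev coefficients of $P$ are at most 2 in modulus, and the absolute coefficients of the $k$th Chebyshev polynomial sum to at most $3^k$. So $\sum_k|P_k|\le3^{J+1}$.

Keep a counter $\widehat Z^{(k)}$ for each $z=kz_1$, $1\le k\le J$, and take $\alpha=3^{-(J+1)}\varepsilon/(40H)$. Let $F_B$ be $P_0+\sum_{k\ge1}P_k\widehat Z_n^{(k)}$, clipped to $[0,1]$. By (5), it is within $\varepsilon/8$ of $\widetilde{\mathbb E}[P(e^{-z_1C})\mid w]$, which proves (2). Finally, $J$, $K$ and $\log(1/\alpha)$ are all $O(\Lambda)$. ∎

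### A.4 Proof of Proposition 4

For a function $g$ of the words on a time interval, define
$$\|g\|=\max_\pi\sum_v\pi(v)|g(v)|,$$
where $\pi$ ranges over the policies on that interval. Multiplying $g$ by a kernel for the next block, such as $q_j$ or $\hat q_j$, leaves this norm unchanged.

**Step 1: one data set.** Consider a data set for block $i$. Let $\nu_i$ be the true law of $x_{i-1}$ in its episodes, and put $p_i=p(\cdot\mid\nu_i)$. Note that $\nu_1=\rho$. We claim that, with probability at least $1-\eta/(n(S+1))$,
$$\|\hat p_i-p_i\|\le b,\qquad\|\hat p_i(\hat q_{i+1}-q_{i+1})\|\le6nb,\qquad\|\hat p_i\,q_{i+1}\cdots q_{j+1}(\hat f-\tilde f)\|\le6nb.\tag{6}$$
The last bound concerns the windows that begin with block $i$. Factors beyond block $n$ are omitted.

Let $E$ be the event that a given word $v$, possibly followed by a given action, occurs from the start of block $i$. For the lengths we use, $\Pr(E)\ge p_i(v)/W$. Let $g$ be a feature or the indicator of a next observation.

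By Hoeffding's inequality and a union bound, all empirical means of $\mathbf 1_E$ and $g\mathbf 1_E$ are within $\iota:=b/(4lW^2)$ of their expectations, with the stated probability. The empirical conditional mean $\hat g$ then satisfies $\Pr(E)\,|\hat g-\mathbb E[g\mid E]|\le2\iota$, even if $E$ never occurred. Thus
$$p_i(v)\,|\hat g-\mathbb E[g\mid E]|\le2\iota W.$$

Telescope over at most $2l$ steps and sum over at most $W$ words. This bounds each of
$$\|\hat p_i-p_i\|,\qquad\|\hat p_i\hat q_{i+1}-p_i\|,\qquad\|p_i(\hat f-\bar f)\|$$
by $b$. The three norms are over one block, two blocks and the window, respectively, and $\bar f$ is the true conditional mean of $f$ from the prior $\nu_i$.

Let $\tilde p=p_i(w_i)\,q_{i+1}\cdots q_{j+1}$. Proposition 1(a) gives $\|p_i-\tilde p\|\le2nb$ and $\|p_i\bar f-\tilde p\tilde f\|\le2nb$. Hence
$$\|\tilde p(\hat f-\tilde f)\|\le\|(\tilde p-p_i)\hat f\|+\|p_i(\hat f-\bar f)\|+\|p_i\bar f-\tilde p\tilde f\|\le(4n+1)b.$$
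Replacing $p_i(w_i)$ by $\hat p_i$ adds at most $b$, which proves the third bound in (6). On two blocks, the same comparisons give $\|\hat p_i(\hat q_{i+1}-q_{i+1})\|\le b+2nb+b$. This proves the claim.

There are at most $n(S+1)$ data sets, each freshly sampled. From now on we assume (6) for all of them.

**Step 2: covered histories.** Put $\omega=6n^2Mb$. The definitions of $M$ and $b$ give
$$\omega\le\frac{\alpha^2}{6nD},\qquad\omega+nb\le\zeta/2,\qquad b\le1/M.$$
Define the hybrid laws $Q_k^\pi=\pi\,\hat q_1\cdots\hat q_k\,q_{k+1}\cdots q_n$. On $G_{k-1}$ we have $\hat q_{k-1}\le M\hat p_{k-1}$. Conditioning on the blocks before $k-1$, we obtain for $k\ge2$
$$\sum_{w\in G_{k-1}}|Q_k^\pi(w)-Q_{k-1}^\pi(w)|\le M\|\hat p_{k-1}(\hat q_k-q_k)\|\le\omega/n.$$
For $k=1$, the sum over all $w$ is at most $b$. Therefore
$$\sum_{w\in G_1\cap\dots\cap G_{i-1}}|Q_i^\pi(w)-Q^\pi(w)|\le\omega.\tag{7}$$
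For $i\ge2$, this uses only estimates frozen before stage $i$.

**Step 3: the algorithm does not abort.** The first block is always covered. Suppose that step 3 of stage $i\ge2$ finds a policy $\pi$ with value above $\zeta$. By (7) and Proposition 1(a), in the true model
$$\Pr{}^\pi(G_i^c)\ge\zeta-\omega-nb\ge\zeta/2.$$

Call a state $s$ *frequent* if $\nu_i(s)\ge\nu_*:=\zeta/(4S^2)$. For such a state, $p(\cdot\mid s)\le p_i/\nu_*$. On $G_i^c$ we have $\hat p_i<\hat q_i/M$. So, for any earlier history $h$,
$$\Pr{}^\pi(G_i^c\mid h,\,x_{i-1}=s)\le\frac1{\nu_*}\Big(b+\sum_{w_i}\pi(w_i\mid h)\,\hat p_i(w_i)\mathbf 1_{G_i^c}\Big)\le\frac{2}{\nu_*M}=\frac\zeta4.$$

Hence $x_{i-1}$ is infrequent with probability at least $\zeta/4$ under $\pi$. Some infrequent state then has probability at least $\zeta/(4S)$. Once $\pi$ occupies one of the $S$ slots, that state stays frequent for the rest of the stage. Each failed test thus makes a new state permanently frequent, so the test fails at most $S$ times.

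**Step 4: conclusion.** Let $\mathcal G=\bigcap_iG_i$. The stopping rule gives $\widehat Q^\pi(\mathcal G^c)\le n\zeta=\alpha/2$ for every $\pi$. By (7), both $\|\widehat Q^\pi-Q^\pi\|_{\mathrm{TV}}$ and $Q^\pi(\mathcal G^c)$ are at most $\alpha/2+\omega\le\alpha$.

If the window of $f$ begins with block $i$, then (7) and (6) give
$$\mathbb E_{Q^\pi}\big[\mathbf 1_{\mathcal G}|\hat f-\tilde f|\big]\le\omega+\mathbb E_{Q_i^\pi}\big[\mathbf 1_{G_i}|\hat f-\tilde f|\big]\le\omega+6nbM\le2\omega.$$
Apply Markov's inequality to each of the at most $nD$ features. The history fails to be accurate with probability at most
$$\alpha/2+\omega+2nD\omega/\alpha\le\alpha.\qquad∎$$

### A.5 Proof of Theorems 1 and 2

For large enough $c_0$, the hypothesis of each theorem implies $\beta(l)\le b$ for the corresponding scheme. Work on the event of Proposition 4 and fix any policy. We pass from the estimated model to $\mathcal P$ in three steps.

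1. Replacing $\widehat Q^\pi$ by $Q^\pi$ costs $\alpha$ in total variation.
2. The history is accurate except with probability $\alpha$.
3. Replacing $\widetilde{\mathcal P}$ by $\mathcal P$ costs $nb\le\alpha$ in total variation.

Combined with (2), these steps prove (4) with error $\varepsilon/4+3\alpha\le\varepsilon/3$.

The estimated total reward lies in $[0,2H]$. On accurate histories it is within $2H\alpha$ of $\widetilde{\mathbb E}[R\mid w]$. So its expectation is within $7H\alpha\le\varepsilon/5$ of $\mathbb E^\pi R$. The same holds for the cost. All errors stay below $\varepsilon/2$ if the rewards and costs of the linear program are rounded to $O(\log(H/\varepsilon))$ bits. Its transition probabilities are already ratios of counts.

Every policy feasible for (1) is therefore feasible for the linear program, whose value is at least $V^\star-\varepsilon/2$. Applying the same comparisons to its optimizer shows that this policy is an $(\varepsilon,\Delta)$-solution.

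At most $n(S+1)N$ episodes are used. The augmented CMDP has $O(HW)$ states for each value of the counters.

- In Theorem 1, $W=(OA)^{4l}$ and $1/b=\mathrm{poly}(S,H,1/\varepsilon)$. Each counter is a multiple of $1/(2n)$ of modulus $O(nl^2)$, so it has $O(H^2)$ values. Neither the data nor the counters depend on $(d,\mathcal T)$.
- In Theorem 2, $W=(OA)^{O(\Lambda l)}$ and $1/b=e^{O(\Lambda)}$. The counters have $e^{O(\Lambda^2)}$ joint values.

These counts give the stated bounds. ∎

### A.6 Proof of Corollary 1

**(a)** Put $\varepsilon'=\varepsilon\xi/(2H)$ and lower $d$ and every $\delta$ by $\varepsilon'$. Follow the strictly feasible policy with probability $\varepsilon'/\xi$ and an optimal policy otherwise. This mixture meets the tightened constraints and loses at most $\varepsilon/2$ in reward. Apply Theorem 1 at accuracy $\varepsilon'$.

**(b)** For $\tau\in\{0,\dots,H\}$, define
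$$\Gamma_\tau(\pi)=\tau+\delta^{-1}\sum_{k=1}^H\widehat{\mathbb E}^\pi F_{\tau+k},$$
which is linear in the occupancy measure. For $y\le H$ we have $[y-1]_+\le\sum_{k=1}^H\mathbf 1\{y>k\}\le[y]_+$. Use (4), the bound $H\varepsilon/\delta\le1$, and the minimizing $\tau$ in the definition of CVaR rounded up. This gives
$$\min_\tau\Gamma_\tau(\pi)\le\mathrm{CVaR}^\pi_\delta(C)+\tfrac32.$$
Evaluating the definition of CVaR at $\tau+\Delta+1$ gives, for every $\tau$,
$$\mathrm{CVaR}^\pi_\delta(C)\le\Gamma_\tau(\pi)+\Delta+\tfrac32.$$
Solve the linear program with the extra constraint $\Gamma_\tau\le B+3/2$ for each $\tau$, and keep the best feasible solution. ∎

### A.7 Proof of Theorem 3

The construction joins a combination lock (Krishnamurthy et al., 2016) to the fact that low moments of a sum need not reveal its parity (Diakonikolas et al., 2015). A hidden key, redrawn at every stage, makes the lock compatible with exact forgetting.

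**Models.** Put $m=l/2$ and $T=2k+1$, so that $k$ is even and $B=km$. The models are indexed by $\theta\in\{0,1\}^T$. The state is $(x,y)\in\{0,1\}^2$, initially $(0,0)$. The observation is constant, the reward is zero, and the cost is $y$. We take $d=H$.

The state changes only in the transitions at times $(j-1)m$, for $j=1,\dots,T$. In the $j$th of these, the new key $x'$ is a fresh fair bit if $j<T$, and $x'=0$ if $j=T$. The new cost bit is
$$y_j=\begin{cases}x\oplus x'&\text{if the action equals }\theta_j,\\ \text{a fresh fair bit}&\text{otherwise.}\end{cases}$$
Each $y_j$ is paid $m$ times, so $C=m\sum_jy_j$.

Every interval in the definition of $\beta(l)$ contains two such transitions. The first redraws the key, so after the second the law of the state does not depend on the prior. Hence $\beta(l)=0$.

**Law of the costs.** For $j<T$, the bit $y_j$ is fair given the past, whatever the action. If all $T$ actions agree with $\theta$, the keys telescope and $\bigoplus_jy_j=0$. The cost bits are then uniform on the vectors of even parity.

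Otherwise $y_T$ is also fair given the earlier costs and actions. This is immediate if the last action is wrong. If the last wrong action is at $j<T$, then $y_T=x^{(j)}\oplus y_{j+1}\oplus\dots\oplus y_{T-1}$, where $x^{(j)}$ is the key drawn at stage $j$. That key is independent of $y_1,\dots,y_{T-1}$.

**Tail probabilities.** For $0\le\Delta<m$, the event $C>B+\Delta$ is the event $\sum_jy_j>k$. Under a wrong sequence it has probability $1/2$. Under $\theta$ it has probability
$$2^{-T}\sum_{i>k}\big(1+(-1)^i\big)\binom Ti=\frac12-g,\qquad g=2^{-T}\binom{2k}{k}\ge\frac1{4\sqrt k}\ge4\varepsilon.$$
Set $\delta=1/2-3g/4$. Playing $\theta$ is strictly feasible. Any $(\varepsilon,\Delta)$-solution has tail probability at most $1/2-g/2$, so it plays $\theta$ with probability at least $1/2$.

**Counting.** Run a learner for $N$ episodes in a reference environment where all cost bits are independent and fair. For each $\theta$, this run can be coupled to agree with the run in model $\theta$ until the learner plays all of $\theta$ in one episode. This holds even if costs are reported during the episode.

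The reference run plays at most $N$ sequences. Its output policy, which sees only constant observations, gives probability at least $1/2$ to at most two sequences. For uniformly random $\theta$, the success probability is therefore at most $(N+2)2^{-T}$. Success with probability $1/2$ on every model requires $N\ge2^{T-1}-2$. ∎
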